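\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Safe}{\operatorname{Safe}}
\newcommand{\Imp}{\operatorname{Imp}}

\title{Characterizing and Computing Free Entry Equilibria:\\ From Trees to Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a free entry equilibrium, every voter joins her favorite open candidate, every open candidate can be afforded by the voters who join it, and no closed candidate can be afforded by the voters it would attract. The classical existence theorems for such stable coalition structures assume that preferences are arranged on a line or a tree. For finitely many candidates and strict rankings, we determine exactly which profiles guarantee an equilibrium. Suppose first that candidates have arbitrary positive costs and voters make additive contributions, never contributing less to a candidate they like more. Then an equilibrium always exists if and only if the profile has no Condorcet cycle, that is, if and only if it is weakly single-crossing on a median graph. If affordability may be any monotone condition, there is exactly one more obstruction, with four voters and four candidates. In both cases we find an equilibrium in polynomial time, using an analogue of leaf removal that works for every profile without a Condorcet cycle. For peak-pit profiles, which include weakly single-crossing profiles on trees, the same tool gives a committee of any prescribed size in the lexicographic core with the Droop quota.
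\end{abstract}

\section{Introduction}

Consider $n$ voters, each of whom ranks the same $m$ candidates. If one candidate is to be chosen by majority, the basic obstacle to a stable choice is a {\em Condorcet cycle}: three voters who rank some three candidates as $abc$, $bca$, and $cab$. A profile with no such cycle is called a {\em Condorcet profile}. Its majority relation is transitive whenever the number of voters is odd~\cite{Sen66}.

Single-peaked and single-crossing profiles are the best known examples. A profile is {\em single-crossing on a graph} whose nodes are the voters if, for all candidates $x$ and $y$, the set of voters who prefer $x$ to $y$ contains every shortest path between two of its members. Such profiles have been studied on trees and, more generally, on median graphs~\cite{Dem12,CPS15}. Dey~\cite{Dey16} calls a sub-profile of a single-crossing profile on a tree {\em weakly single-crossing on trees}. The weakly single-crossing profiles on median graphs, defined in the same way, are exactly the Condorcet profiles~\cite{Dem12,PS19}.

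Often a society need not agree on one candidate. It can split into parties, clubs, or jurisdictions, provided that each group is large enough to sustain its choice. Such a division is stable if no voter wants to change groups and no set of voters can profitably start a new group. We call it a {\em free entry equilibrium}; it is also known as a strong Tiebout equilibrium~\cite{GW86}. Greenberg and Weber~\cite{GW85,GW93} proved the existence of stable coalition structures for single-peaked preferences, and Demange~\cite{Dem94} did so for preferences that are single-crossing on a tree.

\subsection{Motivation and Contribution}

Dey~\cite{Dey16} shows that weakly single-crossing profiles on trees keep the good properties of single-crossing profiles, and points to median graphs and to forbidden structures as directions for further work. We pursue both directions for the existence of equilibria. The difficulty is that inductive arguments on trees start from a leaf, and a median graph, for example a hypercube, may have no leaf.

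Our main result is that the absence of Condorcet cycles, which is a condition about choosing {\em one} candidate by majority, is already enough.

\begin{itemize}
\item Suppose that each candidate has its own cost, which must be covered by the contributions of its supporters, and that no voter contributes less to a candidate she likes more. A profile admits an equilibrium for all such costs and contributions if and only if it is a Condorcet profile [Theorem~\ref{thm:additive}].

\item Suppose instead that the coalitions which can afford a candidate form an arbitrary upward closed family. A profile admits an equilibrium for all such families if and only if it contains neither of the two structures in Figure~\ref{fig:obs} [Theorem~\ref{thm:general}]. This class contains all single-peaked profiles, all weakly single-crossing profiles on trees, and all group-separable profiles.
\end{itemize}

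\begin{figure}[t]
\centering
\begin{tabular}{c@{\qquad\qquad}c}
$\begin{array}{l} a\succ b\succ c\\ b\succ c\succ a\\ c\succ a\succ b\end{array}$
&
$\begin{array}{l}
u_0:\ a_0\succ a_1\succ a_3\succ a_2\\
u_1:\ a_1\succ a_2\succ a_0\succ a_3\\
u_2:\ a_2\succ a_3\succ a_1\succ a_0\\
u_3:\ a_3\succ a_0\succ a_2\succ a_1
\end{array}$
\end{tabular}
\caption{The Condorcet cycle (left) and the {\em pinwheel} (right). The pinwheel consists of two rankings and their reversals, so it has no Condorcet cycle.}\label{fig:obs}
\end{figure}

Both existence results come with polynomial time algorithms. As consequences, Condorcet profiles admit exactly stable selections under arbitrary costs and any budget, and stable matchings under arbitrary lower quotas when there are no upper quotas [Corollary~\ref{cor:app}].

Our replacement for a leaf is an {\em ear}. We prove that every Condorcet profile on which the voters disagree has an ear [Theorem~\ref{thm:ear}], and that folding the ear gives a simpler Condorcet profile. We also apply this tool to the lexicographic core of committee elections, where a voter cares about all members of a committee and not only her favorite. For peak-pit profiles, and in particular for weakly single-crossing profiles on trees, we find a core committee of any prescribed size in polynomial time, even for the Droop quota [Theorem~\ref{thm:core}].

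\section{Related Work}

Greenberg and Weber~\cite{GW85} study elections in which every party needs the same fixed number of votes, and prove that an equilibrium exists for single-peaked voters. General monotone feasibility constraints are treated in~\cite{GW93} for single-peaked preferences and in~\cite{Dem94} for trees. For finitely many candidates and strict rankings, Theorem~\ref{thm:general} extends these existence results to the largest possible class of profiles. We do not treat a continuum of alternatives. The results of Demange~\cite{Dem12} for median graphs concern the majority relation. Equilibria with unit contributions are stable matchings with lower quotas, whose existence is NP-complete to decide for unrestricted preferences~\cite{BFIM10,BH20}.

Jiang et al.~\cite{JMW20} consider stable selections of candidates with costs. Exact stability can fail for unrestricted rankings, and constant factor approximations are known; see~\cite{SN26} for recent progress. This notion does not ask each selected candidate to be financed by its own supporters. Aziz et al.~\cite{AEF17} introduce local stability and its strengthening, full local stability, and construct locally stable committees for single-peaked and single-crossing profiles. Pierczy\'nski and Skowron~\cite{PS22} prove that the lexicographic core, defined with the quota $n/k$, is nonempty for {\em recursively single-top-crossing} profiles. We explain in Section~\ref{sec:core} why Theorem~\ref{thm:core} covers a strictly larger class. For the core with approval ballots, see~\cite{BGP26}.

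Our structural arguments use ideas from Gallai's modular decomposition~\cite{Gal67}. Folding an ear with two candidates resembles removing a boundary tile from the rhombus tilings of~\cite{DKK12}. The pinwheel is a known maximal Condorcet domain of size four~\cite{DK13}.

\section{Preliminaries}

We write $[t]$ for $\{1,\ldots,t\}$. A {\em profile} $\PP$ consists of a nonempty set $V$ of $n$ voters, a set $C$ of $m$ candidates, and a strict linear order $\succ_v$ on $C$ for every $v\in V$. The set of voters who prefer $x$ to $y$ is $V_{x\succ y}$. For sets of candidates, $X\succ_v Y$ means that $v$ prefers every member of $X$ to every member of $Y$. A pair of candidates is {\em unanimous} if all voters order it alike, and a profile is unanimous if all pairs are. A profile {\em contains} a structure of Figure~\ref{fig:obs} if that structure arises by deleting voters and candidates and renaming.

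Condorcet profiles are the profiles with the triad majority property of~\cite{Dey16}. They are {\em value-restricted}~\cite{Sen66}: in every triple, some candidate is never first, or never in the middle, or never last. Indeed, the profile omits one even and one odd ordering of the triple, and these are the two orderings that put a certain candidate in a certain position.

\begin{definition}[Peak-Pit Profile]
A profile is {\em peak-pit} if, in every triple of candidates, some candidate is never first or some candidate is never last.
\end{definition}

Peak-pit profiles contain neither structure of Figure~\ref{fig:obs}; for the pinwheel, consider $a_0,a_1,a_2$. Single-peaked profiles are peak-pit, and so are weakly single-crossing profiles on trees. To see the latter, note that a value-restricted triple which is not peak-pit shows all four orders $xyz$, $xzy$, $yzx$, $zyx$ for some naming of its members. The pairs $xy$ and $yz$ then divide the voters into four nonempty classes, which two edge cuts of a tree cannot do.

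A profile is {\em group-separable} if every set of at least two candidates splits into nonempty sets $X$ and $Y$ such that each voter has $X\succ Y$ or $Y\succ X$. Neither structure of Figure~\ref{fig:obs} has such a split.

We use two known facts about graphs.

\begin{fact}[\cite{Gal67,GS04}]\label{fact:gallai}
Color the edges of a complete graph on at least two vertices so that no triangle has three distinct colors. Then the vertices can be partitioned into at least two nonempty classes so that at most two colors appear on the edges between classes.
\end{fact}

\begin{fact}[\cite{Sei74}]\label{fact:p4}
If a graph on at least two vertices and its complement are both connected, then the graph has an induced path on four vertices.
\end{fact}

\subsection{Problem Formulation}

An {\em instance} is a profile together with an upward closed family $\FF_c$ of nonempty sets of voters for every candidate $c$. These are the coalitions that can afford $c$; the family may be empty. For $W\subseteq C$ and $c\in C$, let
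\[
\supp(c,W)=\{v\in V: c\succ_v x\text{ for all }x\in W\setminus\{c\}\}.
\]

\begin{definition}[Free Entry Equilibrium]
A set $W\subseteq C$ is an {\em equilibrium} if, for every $c\in C$, we have $c\in W$ if and only if $\supp(c,W)\in\FF_c$.
\end{definition}

An equilibrium is nonempty whenever $V\in\FF_c$ for some $c$. The supports of its members then partition the voters. Every group can afford its candidate, nobody prefers the candidate of another group, and no coalition can afford a candidate that all its members strictly prefer to their own.

\begin{definition}[Additive Instance]
An instance is {\em additive} if there are costs $\kappa(c)>0$ and contributions $w(v,c)\ge0$ such that $\FF_c=\{S:w(S,c)\ge\kappa(c)\}$, where $w(S,c)=\sum_{v\in S}w(v,c)$, and
\begin{equation}\label{eq:mono}
x\succ_v y\ \Longrightarrow\ w(v,x)\ge w(v,y).
\end{equation}
\end{definition}

For example, a voter may offer a fixed amount to every candidate, or only to those above some point in her ranking. Additive instances are given by rational numbers. General instances are given by a membership oracle for each $\FF_c$.

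\section{Folding Algorithm}

In this section, we show how to simplify any Condorcet profile step by step until it is unanimous. At a high level, we look for a set of voters who place a group of candidates in the same consecutive positions, and who are the only voters to order certain parts of this group differently from a reference voter. We then make them agree with that voter.

Fix a Condorcet profile and any voter $o$. For a pair $ab$ of candidates, let $I(ab)$ be the set of voters who order it differently from $o$. We call $ab$ an {\em $F$-pair} if $I(ab)=F$. For sets of voters, $F$ {\em splits} $H$ if $H\cap F$ and $H\setminus F$ are nonempty, and $F$ {\em crosses} $H$ if $F\setminus H$ is nonempty as well. A pair $ab$ splits or crosses $H$ if $I(ab)$ does.

\begin{definition}[Ear]
An {\em ear} consists of a partition $C=P\cup B\cup Q$, where $P$ and $Q$ may be empty, a partition of $B$ into nonempty {\em parts} $Z_1,\ldots,Z_t$ with $t\ge2$, and nonempty sets $H,G$ of voters with union $U$, such that the following hold.
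\begin{enumerate}
\item[(E1)] We have $Z_1\succ_o\cdots\succ_o Z_t$. For $i\ne j$, the pairs between $Z_i$ and $Z_j$ are all $H$-pairs or all $G$-pairs.
\item[(E2)] Every $v\in U$ has $P\succ_v B\succ_v Q$.
\item[(E3)] Either $t=2$ and $H=G$, and the ear is {\em simple}; or $H$ crosses $G$, the $H$-pairs inside $B$ connect $B$, and so do the $G$-pairs, and the ear is {\em twisted}.
\end{enumerate}
To {\em fold} the ear, every voter in $U$ rearranges the parts as $Z_1\succ\cdots\succ Z_t$, keeping them between $P$ and $Q$ and keeping her order inside each part.
\end{definition}

By (E1), every voter compares any two parts as wholes, and the voters outside $U$ order the parts as $o$ does.

\begin{lemma}\label{lem:fold}
Folding strictly increases the number of unanimous pairs. It creates no Condorcet cycle and no pinwheel, and it keeps a peak-pit profile peak-pit.
\end{lemma}

\begin{proof}
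Only pairs from different parts change, and they become unanimous. Neither structure of Figure~\ref{fig:obs} has a unanimous pair. A triple with a unanimous pair has a candidate who is never first.
\end{proof}

We now work towards the existence of ears.

\begin{lemma}\label{lem:triangle}
If $I(ab)$ crosses $I(ac)$, then $I(bc)\in\{I(ab),I(ac)\}$ and the profile is not peak-pit.
\end{lemma}

\begin{proof}
Counting $o$, all four ways of comparing $a$ with $b$ and with $c$ occur. So within the triple $a$ is sometimes first and sometimes last, and both $bac$ and $cab$ occur. Thus every candidate is sometimes first and sometimes last. By value restriction, $b$ or $c$ is never in the middle. In the first case $I(bc)=I(ab)$, and in the second $I(bc)=I(ac)$.
\end{proof}

A {\em piece} is a pair $(F,D)$, where $F$ is a nonempty set of voters and $D$, with $|D|\ge2$, is a connected component of the graph of $F$-pairs. Its {\em labels} are $F$ and all sets $F'$ crossing $F$ such that $(F',D)$ is also a piece. A piece is {\em exposed} if no pair with exactly one end in $D$ crosses one of its labels.

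\begin{lemma}\label{lem:grow}
Let $(F,D)$ be a piece, $a\in D$, and $d\notin D$. If $ad$ crosses $F$, then $I(xd)=I(ad)$ for all $x\in D$. In particular, a piece with $|D|$ maximum is exposed.
\end{lemma}

\begin{proof}
Let $xx'$ be an $F$-pair in $D$ with $I(xd)=I(ad)$. By Lemma~\ref{lem:triangle}, $I(x'd)$ is $F$ or $I(ad)$, and it is not $F$ because $d\notin D$. The first claim follows by connectivity. Applying it to a label shows that if a piece $(F,D)$ is not exposed, then the candidate set of another piece properly contains $D$.
\end{proof}

For a nonempty set $H$ of voters, the {\em $H$-blocks} are the components of the graph of pairs that split $H$. The voters of $H$ agree on all pairs from different blocks. If $aa'$ splits $H$ and $d$ lies in another block, then no voter of $H$ ranks $d$ between $a$ and $a'$, since otherwise they would all agree on $aa'$. Hence the voters of $H$ rank the $H$-blocks as consecutive intervals, all in the same order.

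\begin{lemma}\label{lem:blocks}
Either every $H$-block is connected by the pairs that cross $H$, or there is an exposed piece all of whose labels are proper subsets of $H$.
\end{lemma}

\begin{proof}
Call the components of the graph of pairs that cross $H$ {\em cells}. Call a pair {\em bad} if it splits $H$ and joins different cells. A bad pair $ab$ has $\emptyset\ne I(ab)\subsetneq H$. If there is no bad pair, the first alternative holds. Otherwise choose a piece $(F,D)$ that contains a bad $F$-pair, with $|D|$ maximum. Note that $D$ meets at least two cells, and that any set which crosses a subset of $H$ splits $H$.

Every label $F'$ of this piece therefore splits $H$. The $F'$-pairs connect $D$, so one of them is bad, and $F'\subsetneq H$. Suppose that the piece is not exposed. By Lemma~\ref{lem:grow}, there are $d\notin D$ and a set $F''$ crossing a label such that $I(xd)=F''$ for all $x\in D$. Then $F''$ splits $H$, so one of the pairs $xd$ is bad. It lies in a piece whose candidate set contains $D\cup\{d\}$, contradicting the choice of $D$.
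\end{proof}

\begin{theorem}\label{thm:ear}
Every Condorcet profile that is not unanimous has an ear, and one can be found in polynomial time. If the profile contains no pinwheel, the ear is simple. If the profile is peak-pit, the ear found is simple and both its parts are singletons.
\end{theorem}

\begin{proof}
Exposed pieces exist by Lemma~\ref{lem:grow}. Choose an exposed piece $(H,D)$ for which the union of the labels has minimum size and, subject to this, $|H|$ is minimum. By Lemma~\ref{lem:blocks} and this choice, every $H$-block is connected by pairs that cross $H$.

{\bf Case I:} {\it Some $H$-pair joins two different $H$-blocks.} Choose such a pair $ab$ with as few blocks as possible between the block $X$ of $a$ and the block $Y$ of $b$. Say that the voters of $H$ prefer $a$, so all other voters prefer $b$. Suppose that $d$ lies in a block between $X$ and $Y$. The voters of $H$ have the order $adb$, so one of the orders $dba$ and $bad$ does not occur. If $dba$ does not occur, then $I(db)=H$. If $bad$ does not occur, then $I(ad)=H$. Both contradict the choice of $ab$. So $X$ immediately precedes $Y$.

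Let $xy$ be an $H$-pair with $x\in X$ and $y\in Y$, and let $xx'$ cross $H$. By Lemma~\ref{lem:triangle}, $I(x'y)$ is $H$ or $I(xx')$. Since $x'y$ joins different blocks, it does not split $H$, so $I(x'y)=H$. The same argument applies within $Y$. By connectivity, all pairs between $X$ and $Y$ are $H$-pairs. We obtain a simple ear with $Z_1=Y$, $Z_2=X$, and $P$ the union of the blocks before $X$. If $X$ or $Y$ has more than one member, then some $H$-pair shares a candidate with a pair crossing $H$, and by Lemma~\ref{lem:triangle} the profile is not peak-pit.

{\bf Case II:} {\it Every $H$-pair lies inside an $H$-block.} Then $D$ lies in one block, and it equals that block because it is exposed. Put $B=D$. It is connected by the $H$-pairs and also by the pairs that cross $H$.

We first find $G$. Call $M\subseteq B$ {\em uniform} if every $z\in B\setminus M$ forms an $H$-pair with all members of $M$ or with none. Singletons are uniform, and so is the union of two intersecting uniform sets. Let $M$ be a maximal uniform proper subset of $B$. Some pair between $M$ and $B\setminus M$ crosses $H$. Let it be a $G$-pair, lying in the piece $(G,D')$; then $D'\subseteq B$. The set $D'$ is uniform: if $z\notin D'$, $I(zx)=H$, and $xx'$ is a $G$-pair in $D'$, then Lemma~\ref{lem:triangle} gives $I(zx')=H$. Hence $M\cup D'=B$ by maximality.

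Suppose that $D'\ne B$. Fix $z\in B\setminus D'$ and $z'\in D'\setminus M$, and note that $B\setminus D'\subseteq M$. For any $y\in B\setminus D'$ and $y'\in D'$, uniformity shows that $yy'$ is an $H$-pair if and only if $yz'$ is, and hence if and only if $zz'$ is. So either all or none of the pairs between $D'$ and $B\setminus D'$ are $H$-pairs. Each option contradicts one of the two connectivity properties of $B$. Thus $D'=B$, and $G$ is a label of $(H,B)$. This gives (E3).

Next we find the parts. Color each pair in $B$ by $H$, by $G$, or gray if it is neither an $H$-pair nor a $G$-pair. By Lemma~\ref{lem:triangle}, no triangle has three colors. Both $H$ and $G$ connect $B$, so they are the two colors between the classes in Fact~\ref{fact:gallai}. Hence the gray graph has $t\ge2$ components, which we take as the parts. Let $xx'$ be gray and let $y$ be in another part. Then $I(xy)=I(x'y)$. Moreover, $o$ does not rank $y$ between $x$ and $x'$, since that would give $I(xx')=I(xy)$. So the parts can be numbered to satisfy (E1).

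Finally, $G$ is a proper subset of the union of the labels of $(H,B)$. By Lemma~\ref{lem:blocks} and our choice of piece, every $G$-block is connected by pairs that cross $G$. The $H$-pairs cross $G$ and connect $B$, and no pair leaving $B$ crosses the label $G$. So $B$ is a $G$-block as well as an $H$-block. A voter in $H\cap G$ shows that the same set $P$ precedes $B$ in both orders of blocks. This gives (E2), and we have a twisted ear.

We claim that a twisted ear forces a pinwheel. Join $i,j\in[t]$ if the pairs between $Z_i$ and $Z_j$ are $H$-pairs. This graph and its complement are connected, so Fact~\ref{fact:p4} gives an induced path on four parts. Take one candidate from each and name them $1,2,3,4$ in the order of $o$. A voter in $H\setminus G$ reverses exactly the pairs of this path, so her order is $2413$ or $3142$. A voter in $G\setminus H$ has the other of these two orders, and a voter in $H\cap G$ has $4321$. Together with $o$, they form the pinwheel with $(a_0,a_1,a_3,a_2)=(1,2,3,4)$.

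There are at most $\binom m2$ pieces, and in Case II we can try every label as $G$. So the construction takes polynomial time.
\end{proof}

\section{Equilibrium Algorithm}

In this section, we compute an equilibrium by folding an ear, solving the folded instance, and undoing the fold. After the fold, at most one part can contain open candidates. For each part, we plan in advance which other parts the voters of $U$ would open in response, and we do not allow the part to rely on the voters it would lose to them.

Fix an instance and an ear. For $O\subseteq[t]$ and $x\in[t]$, let
\[
U(x,O)=\{v\in U: Z_x\succ_v Z_h\text{ for all }h\in O\setminus\{x\}\}.
\]
A set $S$ of voters {\em affords} the index $x$ if $S\in\FF_y$ for some $y\in Z_x$.

\begin{definition}[Plan]
A {\em plan} assigns to every $j\in[t]$ a set $O_j\subseteq[t]$ containing $j$ such that, with $A_j=U(j,O_j)$, the following hold.
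\begin{enumerate}
\item[(P1)] For $x\ne j$, we have $x\in O_j$ if and only if $U(x,O_j)$ affords $x$.
\item[(P2)] If there is no $j$ such that $A_j$ affords $j$, then $A_j=U$ for all $j$.
\item[(P3)] Let $j<i$, and suppose there is no $h<i$ such that $A_h$ affords $h$. Then, for all $y\in Z_j$ and $T\subseteq V\setminus U$, if $T\cup U(j,O_i)\in\FF_y$ then $T\cup A_j\in\FF_y$.
\end{enumerate}
\end{definition}

Given a plan, the {\em folded instance} has the folded profile and the following families. If no $A_j$ affords $j$, all families are unchanged. Otherwise, the families of candidates in $P$ are unchanged, and
\[
\FF'_y=\{S:S\setminus(U\setminus A_j)\in\FF_y\}\ \text{ for }y\in Z_j,
\qquad
\FF'_y=\{S:S\setminus U\in\FF_y\}\ \text{ for }y\in Q.
\]
By (P2), the formula for $y\in Z_j$ is valid in both cases. Also, $\FF_y$ and $\FF'_y$ always agree on sets disjoint from $U$.

\begin{lemma}\label{lem:lift}
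Let $W'$ be an equilibrium of the folded instance.
\begin{enumerate}
\item If $W'$ meets $P$ or misses $B$, then it is an equilibrium of the original instance.
\item Otherwise $W'$ meets exactly one part $Z_i$. For $x\in O_i\setminus\{i\}$, let $W_x$ be an equilibrium of the original instance restricted to the candidates $Z_x$ and the voters $U(x,O_i)$. Then every $W_x$ is nonempty, and $W=W'\cup\bigcup_xW_x$ is an equilibrium of the original instance.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $W'$ meets $P$. In both profiles, no voter of $U$ supports a candidate outside $P$. So all supports are the same in the two profiles, and the families agree on them. Suppose next that $W'$ misses $P\cup B$. Supports are again the same, since folding only changes comparisons inside $B$. Every candidate of $B$ is outside $W'$ and is supported by all of $U$. So no $A_j$ affords $j$, and the families are unchanged. This proves the first claim.

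Now suppose that $W'$ misses $P$, and let $Z_i$ be the first part that it meets. Candidates in later parts have empty support in the folded profile, so $W'$ meets no other part. For $j<i$ and $y\in Z_j$, the folded support of $y$ is $T_y\cup U$ for some $T_y\subseteq V\setminus U$. Since $y\notin W'$, we have $T_y\cup A_j\notin\FF_y$. In particular, $A_j$ does not afford $j$ for any $j<i$. By (P3),
\begin{equation}\label{eq:earlier}
T_y\cup U(j,O_i)\notin\FF_y\qquad\text{for all }j<i\text{ and }y\in Z_j.
\end{equation}
By (P1), $O_i$ therefore contains no index below $i$. Also by (P1), every $W_x$ is nonempty. So the parts met by $W$ are exactly those indexed by $O_i$.

A voter outside $U$ has the same ranking in both profiles and prefers $Z_i$ to every added candidate. She therefore supports the same candidates under $W$ as she did under $W'$. We check the equilibrium condition for each candidate $y$.
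\begin{itemize}
\item If $y\in P$, all of $U$ supports $y$ both before and after. If $y\in Q$, none of $U$ does. In both cases the condition is inherited from $W'$.
\item If $y\in Z_j$ with $j<i$, its support is $T_y\cup U(j,O_i)$, and \eqref{eq:earlier} applies.
\item If $y\in Z_i$, its support is its folded support minus $U\setminus A_i$. The condition is inherited by the definition of $\FF'_y$.
\item If $y\in Z_x$ with $x>i$, its support lies in $U$. If $x\notin O_i$, the support is $U(x,O_i)$, which is not in $\FF_y$ by (P1). If $x\in O_i$, it is the support of $y$ under $W_x$ in the restricted instance, and the condition is inherited from $W_x$.\qedhere
\end{itemize}
\end{proof}

It remains to construct plans. For simple ears, this is possible for arbitrary families.

\begin{lemma}\label{lem:simple}
In every instance, every simple ear has a plan computable in polynomial time.
\end{lemma}

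\begin{proof}
All voters of $U$ prefer $Z_2$ to $Z_1$. Put $O_2=\{2\}$, so that $A_2=U$. Put $O_1=\{1,2\}$ if $U$ affords $2$, and $O_1=\{1\}$ otherwise. Since $U(2,O_1)=U$ and $U(1,O_2)=\emptyset$, all three conditions hold.
\end{proof}

For twisted ears we need additivity. Call an instance {\em nearly additive} if it is defined by costs and contributions, but \eqref{eq:mono} is required only for pairs that are not unanimous.

\begin{lemma}\label{lem:twisted}
In a nearly additive instance, every twisted ear has a plan computable in polynomial time.
\end{lemma}

\begin{proof}
Divide $U$ into $N=H\cap G$, $L=H\setminus G$, and $R=G\setminus H$. By (E1), the voters of $N$ prefer parts with higher indices. The voters of $L$ share one order of the parts, and the voters of $R$ have the reverse order. We say that $x$ is {\em left of} $j$, and $j$ is {\em right of} $x$, if the voters of $L$ prefer $Z_x$ to $Z_j$. The words {\em higher} and {\em highest} refer to the numerical order of indices.

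Let $\lambda$ be the leftmost index that $L$ affords, $\rho$ the rightmost index that $R$ affords, and $\nu$ the highest index that $N$ affords. If $\lambda$ or $\rho$ does not exist, we omit the clauses mentioning it. If $N$ affords no index, put $\nu=0$. A {\em left contender} is an index that $N\cup L$ affords and that is not right of $\lambda$. A {\em right contender} is an index that $N\cup R$ affords and that is not left of $\rho$. In particular, $\lambda$ is a left contender and $\rho$ is a right contender. Define
\begin{align*}
\Lambda_j&=\{x: x\text{ is a left contender, }x\text{ is left of }j,\ x>j,\ x\ge\nu\},\\
\Gamma_j&=\{x: x\text{ is a right contender, }x\text{ is right of }j,\ x>j,\ x\ge\nu\}.
\end{align*}
If both sets are empty, put $f(j)=\max(j,\nu)$. If the highest member of their union is in $\Lambda_j$, let $f(j)$ be the leftmost among those members of $\Lambda_j$ that are higher than all of $\Gamma_j$. Otherwise, let $f(j)$ be the rightmost among those members of $\Gamma_j$ that are higher than all of $\Lambda_j$. Form $O_j$ from $\{j,f(j)\}$ by adding $\lambda$ if it is left of both $j$ and $f(j)$, and adding $\rho$ if it is right of both.

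The construction is symmetric in left and right, and $f(j)\ge\max(j,\nu)$. We use the following observations and their mirror images.
\begin{enumerate}
\item[(a)] The leftmost member of $O_j$ is not right of $\lambda$.
\item[(b)] No left contender is higher than $f(j)$ and left of both $j$ and $f(j)$. Indeed, such an index would lie in $\Lambda_j$ and contradict the choice of $f(j)$ in each of the three cases. It follows that $f(j)$ is the highest member of $O_j$.
\item[(c)] If $j$ is a left contender and $f(j)=j$, then $j$ is highest and leftmost in $O_j$. So $A_j\supseteq N\cup L$, and $A_j$ affords $j$.
\end{enumerate}

{\it Proof of (P1).} If $\lambda$ is added, it is leftmost in $O_j$ and receives $L$, which affords it. The case of $\rho$ is symmetric. By (b), $f(j)$ receives $N$, which suffices if $f(j)=\nu$. If $f(j)\in\Lambda_j$, then $\lambda$ is not added, so $f(j)$ is leftmost and receives $N\cup L$, which affords it. The case $f(j)\in\Gamma_j$ is symmetric.

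Now let $x\notin O_j$. Since $j\in O_j$, the set $U(x,O_j)$ does not contain both $L$ and $R$. By symmetry we may assume that it is $\emptyset$, $L$, $N$, or $N\cup L$. If it is $L$, then $x$ is left of $\lambda$ by (a), so $L$ does not afford $x$. If it is $N$, then $x>f(j)\ge\nu$, so $N$ does not afford $x$. If it is $N\cup L$ and affords $x$, then $x$ is a left contender by (a), contradicting (b).

{\it Proof of (P2).} If there is no contender and $\nu=0$, then $O_j=\{j\}$ and $A_j=U$ for all $j$. Otherwise let $j$ be the highest among the contenders and $\nu$. Then $f(j)=j$. So $A_j$ affords $j$, by (b) if $j=\nu$ and by (c) if $j$ is a contender.

{\it Proof of (P3).} Let $j<i$ satisfy the hypothesis of (P3). Since $i\in O_i$, the set $U(j,O_i)$ is $\emptyset$, $L$, or $R$. There is nothing to prove if it is contained in $A_j$. By symmetry, assume that $U(j,O_i)=L\not\subseteq A_j$. Then $j$ is left of $i$ and of $f(i)$, and by (a) it is not right of $\lambda$. In particular, $\lambda$ is not added to $O_j$.

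Since $L\not\subseteq A_j$, the index $f(j)$ must be left of $j$. If $\Lambda_j$ and $\Gamma_j$ were both empty, then $f(j)=\nu$ would itself belong to $\Lambda_j$. Hence $\Lambda_j\cup\Gamma_j$ is nonempty, and its highest member $a$ lies in $\Lambda_j$. Thus $a$ is left of $j$, which is left of $i$.

Suppose that $a>i$. Then $a\in\Lambda_i$, and $a$ is higher than all of $\Gamma_i$ because $\Gamma_i\subseteq\Gamma_j$. So $f(i)$ is $a$ or is left of $a$, although $j$ is left of $f(i)$. This contradiction shows that $a<i$.

By hypothesis, $A_a$ does not afford $a$. By (c), the index $b=f(a)$ satisfies $b>a\ge\nu$, and so $b\in\Lambda_a\cup\Gamma_a$. By the choice of $a$, we have $b\notin\Lambda_j\cup\Gamma_j$. As $\Lambda_a\subseteq\Lambda_j$, it follows that $b$ is a right contender. As $b\notin\Gamma_j$, it is left of $j$, and hence not right of $\lambda$. As $b\notin\Lambda_j$, the set $N\cup L$ does not afford $b$.

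Since $b$ is not left of $\rho$ and $j$ is right of $b$, the index $\rho$ is not added to $O_j$. So $j$ is rightmost in $O_j$, and $R\subseteq A_j$. Since $N\cup R$ affords $b$ and $N\cup L$ does not, some $z\in Z_b$ has $w(L,z)<w(R,z)$. For any $y\in Z_j$, the voters of $L$ prefer $z$ to $y$ and those of $R$ prefer $y$ to $z$. This pair is not unanimous, so
\[
w(L,y)\le w(L,z)<w(R,z)\le w(R,y)\le w(A_j,y).
\]
Adding $w(T,y)$ to both ends gives (P3).
\end{proof}

\begin{algorithm}[t]
\caption{Computing an equilibrium}\label{alg:eq}
\begin{algorithmic}[1]
\While{the profile is not unanimous}
\State Find an ear (Theorem~\ref{thm:ear}) and a plan (Lemma~\ref{lem:simple} or~\ref{lem:twisted}).
\State Store the current instance and replace it by the folded instance.
\EndWhile
\State Let $W=\{c\}$ for the best candidate $c$ with $V\in\FF_c$, or $W=\emptyset$ if there is none.
\For{each stored instance, from last to first}
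\State Update $W$ by Lemma~\ref{lem:lift}, computing the sets $W_x$ recursively.
\EndFor
\State \Return $W$
\end{algorithmic}
\end{algorithm}

We can now prove our main result.

\begin{theorem}\label{thm:additive}
Every additive instance on a profile $\PP$ has an equilibrium if and only if $\PP$ is a Condorcet profile. In that case an equilibrium of any additive instance on $\PP$ can be found in polynomial time.
\end{theorem}

\begin{proof}
We show that Algorithm~\ref{alg:eq} solves all nearly additive instances on Condorcet profiles. This class is closed under restricting voters and candidates. To see that it is closed under folding, recall Lemma~\ref{lem:fold}, and note that the families are either unchanged or obtained by setting $w(v,x)=0$ in two cases: when $v\in U$ and $x\in Q$, and when $v\in U\setminus A_j$ and $x\in Z_j$. Suppose that $w(v,x)$ is set to zero and that $x\succ_v y$ after the fold. Then $y$ lies in $Q$, or in the part of $x$, or in a later part. In the first two cases $w(v,y)$ is also set to zero, and in the third $xy$ is unanimous. So the folded instance is nearly additive.

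The set chosen for a unanimous profile is an equilibrium: better candidates have support $V$ and cannot be afforded, and worse candidates have empty support. Correctness now follows from Lemma~\ref{lem:lift} by induction on the number of candidates.

Each call performs at most $\binom m2$ folds, and so takes polynomial time apart from its recursive calls. Undoing a fold only adds candidates to $W$. Hence the outputs of the recursive calls made directly by one call are nonempty, pairwise disjoint subsets of its own output. There are therefore at most $m$ calls at each depth. The candidate set shrinks with the depth, so there are at most $m^2$ calls in total.

Conversely, suppose that three voters form a Condorcet cycle on $a,b,c$. Let these voters contribute $1$ to every candidate and let all others contribute $0$. Give $a,b,c$ cost $2$ and all other candidates cost $4$. Members of an equilibrium have disjoint supports, so an equilibrium is a subset of $\{a,b,c\}$ of size at most one. For each such subset, one of $a,b,c$ outside it is supported by at least two of the three voters. So there is no equilibrium.
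\end{proof}

We next show that the pinwheel is the only reason why additivity is needed.

\begin{theorem}\label{thm:general}
Every instance on a profile $\PP$ has an equilibrium if and only if $\PP$ contains neither a Condorcet cycle nor a pinwheel. In that case an equilibrium can be found in polynomial time with membership oracles for the families $\FF_c$.
\end{theorem}

\begin{proof}
The profiles avoiding both structures are closed under restriction and folding, and their ears are simple by Theorem~\ref{thm:ear}. So Algorithm~\ref{alg:eq} only needs Lemma~\ref{lem:simple}, and the preceding proofs of correctness and running time apply. Every family that arises has the form $\{S:S\cap E_c\in\FF_c\}$ for a set $E_c$ that we can store, so one oracle call decides membership.

A Condorcet cycle is an obstruction by Theorem~\ref{thm:additive}. Suppose that $\PP$ contains a pinwheel, named as in Figure~\ref{fig:obs} with indices modulo $4$. Let $\FF_{a_i}$ consist of the sets containing $u_{i+1}$, and let all other families be empty. An equilibrium $W$ contains only candidates of the pinwheel, and $a_i\in W$ if and only if $a_{i+1},a_{i+2}\notin W$. This rules out the empty set and every set with at least two members. It also rules out $W=\{a_i\}$, since $a_{i+1}$ would then have to be in $W$.
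\end{proof}

\begin{corollary}\label{cor:app}
For a Condorcet profile, the following exist and can be found in polynomial time.
\begin{enumerate}
\item For any positive costs and any budget $K>0$, a set $W$ of total cost at most $K$ such that, for every nonempty $T\subseteq C$, fewer than $\frac nK\sum_{c\in T}\kappa(c)$ voters prefer some member of $T$ to all members of $W$.
\item For any positive lower quotas, with no upper quotas, and with every voter accepting a prefix of her ranking, a stable matching. That is, every open candidate meets its quota, every voter has her favorite acceptable open candidate if there is one, and no closed candidate could meet its quota with voters who accept it and prefer it to their assignment.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:additive} with all contributions equal to $K/n$. The members of $W$ are paid for by disjoint sets of voters. Every voter counted for $T$ supports some $c\in T\setminus W$, and such a candidate has fewer than $n\kappa(c)/K$ supporters. For the second claim, use the quotas as costs, and put $w(v,c)=1$ if $v$ accepts $c$ and $w(v,c)=0$ otherwise.
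\end{proof}

\section{Core Algorithm}\label{sec:core}

In this section, voters compare committees lexicographically. For $T,W\subseteq C$, let $\Imp(T,W)$ be the set of voters whose favorite member of the symmetric difference $T\triangle W$ lies in $T$; it is empty if $T=W$. A committee $W$ of size $k$ is in the {\em core}~\cite{PS22} if $|\Imp(T,W)|<|T|n/k$ for every nonempty $T$. We obtain the stronger Droop bound $|\Imp(T,W)|\le|T|n/(k+1)$. As in the single transferable vote, we elect candidates one at a time and charge a quota for each. Folding tells us whom we can safely elect and charge.

Give the voters nonnegative weights $\mu$ and fix $q>0$. A set of voters is {\em heavy} if its weight is at least $q$. Let $\Safe(c)$ be the set of voters who belong to no heavy set of the form $V_{y\succ c}$.

\begin{lemma}\label{lem:safe}
If the profile is peak-pit, $C\ne\emptyset$, and $V$ is heavy, then $\Safe(c)$ is heavy for some candidate $c$.
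\end{lemma}

\begin{proof}
We use induction on the number of pairs that are not unanimous. In a unanimous profile, take the top candidate. Otherwise Theorem~\ref{thm:ear} gives a simple ear with $Z_1=\{y\}$, $Z_2=\{x\}$, and $H=V_{x\succ y}$. If $H$ is heavy and $P=\emptyset$, then all voters of $H$ rank $x$ first, so $H\subseteq\Safe(x)$.

In all other cases, take a candidate $c$ for which $\Safe(c)$ is heavy in the folded profile. There $V_{y\succ x}=V$ is heavy, so $c\ne x$. If $c\ne y$, undoing the fold does not affect $\Safe(c)$. If $c=y$, the only relevant change is that $V_{x\succ y}$ grows from $\emptyset$ to $H$. This has no effect if $H$ is not heavy. If $H$ is heavy, there is some $z\in P$, and $H$ is already contained in the heavy set $V_{z\succ y}$. So again $\Safe(c)$ is unchanged.
\end{proof}

\begin{theorem}\label{thm:core}
For every peak-pit profile and every $k\in[m]$, we can find in polynomial time a committee $W$ of size $k$ such that $|\Imp(T,W)|\le|T|n/(k+1)$ for all $T\subseteq C$.
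\end{theorem}

\begin{proof}
While $V$ is heavy and candidates remain, elect a candidate $c$ with $\Safe(c)$ heavy, remove a total weight of exactly $q$ from the voters of $\Safe(c)$, and delete $c$. Lemma~\ref{lem:safe} applies in every round. We claim that the output $W$ satisfies
\begin{equation}\label{eq:core}
\mu(\Imp(T,W))<q|T|\qquad\text{for every nonempty }T\subseteq C.
\end{equation}
We use induction on the number of rounds. If there are none, then $\mu(V)<q$ or $C=\emptyset$, and the claim holds. Otherwise let $c$ be elected first, let $\mu'$ be the weights after that round, and put $W'=W\setminus\{c\}$.

{\bf Case I:} $c\in T$. Then $\Imp(T,W)=\Imp(T\setminus\{c\},W')$. This set is empty if $T=\{c\}$. Otherwise its $\mu'$-weight is less than $q(|T|-1)$ by induction, so its $\mu$-weight is less than $q|T|$.

{\bf Case II:} $c\notin T$. For $v\in\Imp(T,W)$, let $y_v\in T\setminus W$ be her favorite member of $T\triangle W$. Then $y_v\succ_v c$. Let $T_0$ consist of those $y\in T\setminus W$ for which $V_{y\succ c}$ is not heavy, and put $T_1=T\setminus T_0$. The voters with $y_v\in T_0$ have weight at most $q|T_0|$, and strictly less if $T_0\ne\emptyset$. Every voter with $y_v\in T_1$ lies outside $\Safe(c)$, so her weight was not reduced. She also lies in $\Imp(T_1,W')$, because $y_v\in T_1\triangle W'\subseteq T\triangle W$. By induction, these voters have weight at most $q|T_1|$, and strictly less if $T_1\ne\emptyset$. Adding the two bounds proves \eqref{eq:core}.

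Now start with unit weights and $q=(n+1/m)/(k+1)$. Since $kq\le n<(k+1)q$, there are exactly $k$ rounds. By \eqref{eq:core}, $(k+1)|\Imp(T,W)|<n|T|+1$. Both sides are integers, which gives the stated bound.
\end{proof}

The committee in Theorem~\ref{thm:core} is also fully locally stable in the sense of~\cite{AEF17}, since every improvement in their sense is a lexicographic improvement.

To compare with~\cite{PS22}, recall their characterization: a profile of strict rankings is recursively single-top-crossing if and only if every restriction to a subset of candidates has an axis with the following property. If $b$ is some voter's favorite and lies strictly between a voter $v$'s favorite and a candidate $c$, then $b\succ_v c$. In a triple where each candidate is sometimes first, the middle candidate of the axis is therefore never last. So these profiles are peak-pit. The inclusion is strict, and weakly single-crossing profiles on trees already show this. The rankings $ba_1a_2a_3$, $a_1ba_2a_3$, $a_2ba_1a_3$, and $a_3ba_1a_2$ are single-crossing on a star. They have no such axis, because two of the $a_i$ would lie on the same side of $b$.

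\section{Conclusion and Future Work}

For strict rankings of finitely many candidates, we have characterized the profiles that guarantee a free entry equilibrium. For additive instances, they are exactly the weakly single-crossing profiles on median graphs. For arbitrary monotone families, the pinwheel must be excluded as well. In both cases an equilibrium can be found in polynomial time by folding ears.

We proved that the lexicographic core is nonempty only for peak-pit profiles, and we do not know whether this holds for all Condorcet profiles. It is also open whether every instance on a Condorcet profile has a coalition structure that no coalition can block if we drop the requirement that every voter joins her favorite open candidate.

\end{document}
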